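# Horizon-Free Convergence of Entropy Regularized Policy Iteration for Decision Tree Learning in IBMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Decision trees are interpretable as long as they stay small. Iterative Bounding Markov Decision Processes (IBMDPs) turn the search for a small and accurate tree into a reinforcement learning problem. For supervised tasks, Kohler, Akrour and Preux showed that Entropy Regularized Policy Iteration (ERPI) solves this problem with error $O((1-\gamma)^{-3/2}K^{-1/2})$ after $K$ iterations. The best known analyses of this update need a number of iterations at least linear in the horizon. We show that, with doubling step sizes, a number logarithmic in the horizon suffices. If the depth limit is also set from the target accuracy, the horizon disappears from the iteration count. The last iterate then has error $O((1-\gamma)^{-1}K^{-1})$ against trees of any depth, and convergence is geometric at a rate set by the task. In the worst case, no policy improvement method started from the uniform policy is faster by more than a constant factor.

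## 1 Introduction

A person can check a Decision Tree (DT) by reading it, provided the tree is small. Greedy induction gives no guarantee on the balance between size and accuracy. Topin et al. (2021) proposed to optimize this balance with Reinforcement Learning (RL). In their IBMDPs, an agent pays to test features of a hidden input before it acts.

Kohler et al. (2023) showed that an IBMDP built on a supervised task is equivalent to a fully observable MDP. Their Theorem 5.2 states that ERPI, a form of natural policy gradient, satisfies

$$J(\pi^*)-\max_{k\le K}J(\pi_k)=O\left(\Delta\sqrt{\frac{\log|\mathcal A'|}{(1-\gamma)^3K}}\right),$$

where $\Delta$ is the reward range and $\mathcal A'$ is the action set.

General results on natural policy gradient give better bounds. The table lists, up to constants, the iterations needed to reach error $\varepsilon\Delta/(1-\gamma)$. Here $H\le 1/(1-\gamma)$ is the discounted length of the longest branch. The rate $\kappa\ge\max\{\varepsilon,1/H\}$ is defined in Sec. 4.

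| Analysis | Step sizes | Iterations |
|---|---|---|
| Kohler et al. (2023) | constant | $\log\lvert\mathcal A'\rvert/((1-\gamma)\varepsilon^2)$ |
| Agarwal et al. (2021) | constant | $1/((1-\gamma)\varepsilon)$ |
| Johnson et al. (2023); Nanda & Chen (2026) | adaptive; doubling | $\log(e/\varepsilon)/(1-\gamma)$ |
| Theorem 4.2 | doubling | $\kappa^{-1}\log(eH\kappa^2/\varepsilon)$ |
| Theorem 4.4 | doubling, depth at most $\lceil 4/\varepsilon\rceil$ | $\kappa^{-1}\log(e\kappa/\varepsilon)\le 1/\varepsilon$ |

The third row cannot be improved for general MDPs (Johnson et al., 2023). We go below it by using the structure of tree learning. Our contributions are as follows.

**Sec. 3.** We sharpen the guarantee for constant step sizes. We also give a ten-example task on which large constant steps need $\Omega(H)$ iterations.

**Sec. 4.** We prove that doubling the step size reduces the dependence on the horizon to $\log H$, and that a suitable depth limit removes it.

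**Sec. 5.** We prove a matching lower bound for every policy improvement method started from the uniform policy.

**In short, ERPI learns a near-optimal tree in a number of iterations bounded independently of the discount factor and the depth, and this number is optimal among policy improvement methods.**

## 2 Preliminaries

### 2.1 Iterative bounding MDPs

A supervised task draws examples from a fixed distribution, with features in $[0,1]^d$. A *base action* $a\in\mathcal A$ makes a prediction, earns a reward in $[R_{\min},R_{\max}]$, and draws an independent new example.

The agent only observes a box that contains the current example. An *Information-Gathering Action* (IGA) cuts the box along one feature, at one of $p$ evenly spaced thresholds. It reveals the side that contains the example and earns $\zeta<R_{\max}$. A base action resets the box to the root $o_0=[0,1]^d$. The set of all actions is $\mathcal A'$.

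After $M$ consecutive IGAs, only base actions are available. We allow $M=\infty$. An observation $o$ is a box of positive probability together with its depth. The box determines the depth when $p+1$ is prime (Kohler et al., 2023, Proposition 4.1).

For a discount factor $\gamma\in(0,1)$, put

$$H_t=\sum_{i=0}^{t}\gamma^i,\qquad h(o)=H_{M-\mathrm{depth}(o)},\qquad H=H_M\le\min\left\{M+1,\frac1{1-\gamma}\right\}.$$

### 2.2 Learning a decision tree with ERPI

Given all past observations, the current example follows the data distribution conditioned on the current box. The observations therefore form an MDP, the Observation-IBMDP. Every reactive policy has the same return $J$ in this MDP as in the IBMDP (Kohler et al., 2023, Theorem 5.3 and its proof).

We work in this MDP, with Q-function $Q^\pi$ and advantage $A^\pi$. We fix a deterministic policy $\pi^*$ that is optimal at every observation. When $M<\infty$, deterministic policies are DTs.

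ERPI starts from the uniform policy $\pi_1$ and sets, over the available actions,

$$\pi_{k+1}(a|o)\propto\pi_k(a|o)\exp\big(\alpha_kA^{\pi_k}(o,a)\big),\qquad\alpha_k>0.$$

As in the theorem of Kohler et al., advantages are exact.

### 2.3 Normalization

Let $\Delta=R_{\max}-\min\{R_{\min},\zeta\}$. We subtract $\zeta$ from all rewards and divide by $\Delta$. The mean reward $r(o,a)$ is then $0$ for an IGA. It always lies in an interval $I=[u-1,u]$ with $0<u\le1$. The step sizes become $\eta_k=\alpha_k\Delta$.

In terms of the original return $J$, define

$$\lambda^\pi=\frac{(1-\gamma)J(\pi)-\zeta}{\Delta},\qquad \mathrm{gap}_k=\lambda^*-\lambda_k=\frac{(1-\gamma)\big(J(\pi^*)-J(\pi_k)\big)}{\Delta}\in[0,1].$$

An index $k$ refers to $\pi_k$ and a star to $\pi^*$. Logarithms are natural unless a base is shown.

## 3 Understanding the role of the horizon

### 3.1 Cycles

Take action $a$ at $o$ and follow $\pi$ until the first base action, at time $N\in\{0,1,\dots,\infty\}$. We call this a *cycle*, and define

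$$\rho^\pi(o,a)=\mathbb E[\gamma^Nr_N],\qquad \tau^\pi(o,a)=\mathbb E\sum_{t=0}^N\gamma^t,\qquad q^\pi=\rho^\pi-\lambda^\pi\tau^\pi,$$

with $\gamma^\infty r_\infty=0$.

For any function $f$ attached to a policy, $f(o)$ is the mean of $f(o,a)$ under that policy. We write $Pf(o,a)$ for the mean of $f$ at the next observation if $a$ is an IGA, and set $Pf(o,a)=0$ otherwise. All proofs are in Appendix A.

**Lemma 3.1.** *For every policy $\pi$:*

i) *$q^\pi(o,a)$ equals the normalized $Q^\pi(o,a)$ minus the normalized return. In particular $q^\pi(o_0)=0$, and*
$$q^\pi(o,a)=r(o,a)-\lambda^\pi+\gamma Pq^\pi(o,a).\tag{1}$$

ii) *$\rho^\pi(o,a)\in I$, $1\le\tau^\pi(o,a)\le h(o)$, and $\lambda^\pi=\rho^\pi(o_0)/\tau^\pi(o_0)\in I$.*

iii) *$\lambda^*\ge-1/H$, and $|q^*(o)|\le1$ for all $o$.*

The key fact is that $\rho^\pi$ is bounded however long the cycle is. By i), the ERPI update is $\pi_{k+1}\propto\pi_k\exp(\eta_kq_k)$.

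Call $\pi\to\pi'$ an *improvement step* if $\sum_a\pi'(a|o)A^\pi(o,a)\ge0$ for all $o$. Every ERPI step is one, since tilting a distribution by the exponential of a function raises the mean of that function.

**Lemma 3.2.** *If $\pi\to\pi'$ is an improvement step, then $\lambda^{\pi'}\ge\lambda^\pi$. Moreover $\rho^{\pi'}-\lambda^\pi\tau^{\pi'}\ge q^\pi$ at every pair $(o,a)$.*

Taking a deterministic greedy policy is also an improvement step. So, for $M<\infty$, every upper bound below also holds for the DT extracted greedily from $\pi_K$.

### 3.2 Constant step sizes

The bound of Agarwal et al. (2021) holds with $H$ in place of $1/(1-\gamma)$.

**Proposition 3.3.** *If $\alpha_k=\alpha$ for all $k$, then*
$$\mathrm{gap}_K\le\frac1K\left(\frac{\log|\mathcal A'|}{\alpha\Delta}+H\right).$$

The term $H$ reflects a real failure. One bad evaluation of a subtree can push the logit of the IGA leading to it down by about $\alpha H$.

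**Proposition 3.4.** *Let $\gamma\ge0.9$ and $M=\infty$. There is a binary classification task with ten examples and one feature on which the following holds. If $\alpha_1\ge10\log(200H)$ and $\sum_{j=2}^{K-1}\alpha_j\le H\alpha_2/7$, then $\mathrm{gap}_K\ge1/50$.*

On this task, large constant steps need $\Omega(H)$ iterations, and exactly doubling steps need $\Omega(\log H)$.

## 4 Improving ERPI with doubling step sizes

When $\lambda_k$ rises, $q_k$ can fall by $H$ times as much. We avoid this loss by shifting $q_k$ and dividing it by a scale $\ell_k$ close to $|\lambda_k|$. The rescaled function is monotone in $k$. It also solves a Bellman equation in which every step has unit weight.

The rescaling appears only in the analysis. The next lemma links it to ERPI, by adapting an averaging argument of Nanda & Chen (2026).

**Lemma 4.1.** *For $i\le j\le k+1$, with $i\le k$, let $\phi_j(o,a)=(q_j(o,a)+c(o))/\ell_j$, where $\ell_j>0$. Assume $\phi_j(o,a)$ is nondecreasing in $j$. Put*
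$$\beta_j=\eta_j\ell_j,\qquad B_k=\sum_{j=i}^k\beta_j,\qquad \Lambda_i=\sup_{o,a}\log\frac1{\pi_i(a|o)}.$$
*Then, for every available pair $(o,a)$,*
$$B_k\,\phi_{k+1}(o)\ge\sum_{j=i}^k\beta_j\phi_j(o,a)-\Lambda_i.$$

For a target accuracy $\varepsilon\in(0,1]$, define

$$\kappa=\max\{\lambda^*,\,1/H,\,\varepsilon\}.$$

**Theorem 4.2.** *Let $\alpha_1\ge\log|\mathcal A'|/\Delta$ and $\alpha_{k+1}\ge2\alpha_k$. Then, for every $\varepsilon\in(0,1]$, we have $\mathrm{gap}_K\le\varepsilon$ whenever*
$$K\ge\frac{600}{\kappa}\log\frac{eH\kappa^2}{\varepsilon}.$$

The step sizes do not depend on $\gamma$, $M$, $\varepsilon$ or the data. The bound has three consequences.

- It is always $O(H\log(e/\varepsilon))$, so its order never exceeds the best general bound.
- It is always $O(\log(eH)/\varepsilon)$, an exponential improvement in the horizon.
- If $\lambda^*$ is bounded below by a positive constant, it is $O(\log(eH/\varepsilon))$.

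For the last case, suppose some tree with all leaves at depth $D\le M$ predicts with mean reward at least $\zeta+c\Delta$, where $c>0$. Then $\lambda^*\ge c\gamma^D/(D+1)$. The tree need not be optimal or known.

By Proposition 3.4, the factor $\log H$ cannot be dropped from Theorem 4.2. It disappears if the depth limit is chosen well.

**Lemma 4.3.** *Lowering the depth limit from $M$ to $m<M$ lowers $\lambda^*$ by at most $2/(m+1)$.*

**Theorem 4.4.** *Run ERPI with the step sizes of Theorem 4.2 and depth limit $\min\{M,\lceil4/\varepsilon\rceil\}$. Let $\pi^*$, $\kappa$ and the gap refer to the original limit $M\le\infty$. Then $\mathrm{gap}_K\le\varepsilon$ whenever*
$$K\ge\frac{2600}{\kappa}\log\frac{e\kappa}{\varepsilon}.$$
*In particular, with depth limit $\min\{M,\lceil K/650\rceil\}$,*
$$J(\pi^*)-J(\pi_K)\le\frac{2600\,\Delta}{(1-\gamma)K}.$$

The remaining factor $\Delta/(1-\gamma)$ is the range of $J$ itself. We have not optimized the constants.

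## 5 Limits of policy improvement

A *policy improvement method* starts from the uniform policy, possibly after lowering the depth limit, and makes only improvement steps. It may use full knowledge of the task to choose them. The class contains ERPI with any step sizes, policy mirror descent, Howard's policy iteration, and exact tabular softmax policy gradient.

**Theorem 5.1.** *Let $\varepsilon>0$ and suppose $\bar\kappa=\max\{1-\gamma,\varepsilon\}\le1/100$. Put $G=\bar\kappa^{-1}\log(e\bar\kappa/\varepsilon)$, and let $M\ge G/8$. There is a classification task with one feature, rewards $\pm1$, $p=1$ and $\zeta=-1$ on which every policy improvement method has $\mathrm{gap}_K>\varepsilon$ for all $K\le G/40$.*

Every task has $\kappa\ge\bar\kappa$, and $x^{-1}\log(ex/\varepsilon)$ decreases for $x\ge\varepsilon$. So Theorem 4.4 needs at most $\lceil2600\,G\rceil$ iterations. For every such pair $(\gamma,\varepsilon)$, the optimal worst-case iteration count over tasks and depth limits is therefore

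$$\Theta(G)=\Theta\left(\frac1{1-\gamma}\log\Big(1+\frac{1-\gamma}{\varepsilon}\Big)\right),$$

and ERPI attains it.

## 6 Related work

**Natural policy gradient.** Agarwal et al. (2021) proved the $1/K$ rate for constant steps. Xiao (2022) and Johnson et al. (2023) proved geometric rates for larger steps. The closest analysis to ours is that of Nanda & Chen (2026). They obtain the factor $(1+\gamma)/2$ per iteration with doubling steps, by combining monotone Q-functions with weighted averages. We apply their argument to rescaled functions.

Barua & Khodadadian (2026) give a rate quadratic in the horizon for finite-horizon MDPs with constant steps. Arda & Eryilmaz (2026) give average-reward rates that depend on a distribution mismatch coefficient. Our lower bound adapts the chain construction of Johnson et al. to a dataset and a uniform initial policy.

**MDPs with resets.** Rescaling by expected stopping times goes back to Veinott (1969). Akian & Gaubert (2013) use it for policy iteration when return times are bounded under all policies. Their contraction rate is the inverse of that bound, which corresponds to $1/H$ here. Our shift by $h(o)$ follows this idea. The gain over $1/H$ comes from dividing by the iterate-dependent scale $\ell_k$, which we have not seen used before.

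**Other planning algorithms.** Anchored value iteration has a $1/K$ rate governed by the span of the optimal values (Lee & Ryu, 2025), which Lemma 3.1 bounds here. With a known model and finite $M$, one can also maximize $\rho/\tau$ by backward induction inside the method of Dinkelbach (1967). These are not policy improvement methods, and they give no guarantee for the iterates of ERPI. Our claims concern the update analysed by Kohler et al. and its class.

## 7 Discussion

**Scaling.** Our bounds count exact policy evaluations. Each one still covers a table that can grow exponentially with the depth. We do not treat critic errors.

**Beyond DTs.** The upper bounds use little about trees. They need that IGAs all have the same reward, and that a base action is always available and restarts the process. Other families of tests are covered whenever the observations form such an MDP.

**Beyond supervised learning.** For a sequential base task, a base action does not restart the process. Our results do not address that case.

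## 8 Conclusion

ERPI with doubling step sizes learns near-optimal DTs in a number of iterations logarithmic in the horizon. With a depth limit of order $1/\varepsilon$, it needs $O(1/\varepsilon)$ iterations for every discount factor. A one-feature classification task shows that no policy improvement method has a better worst case.

## A Proofs

Rewards are normalized unless stated otherwise. At an observation $o$, we write $a^*=\pi^*(o)$.

### A.1 Lemma 3.1: cycles

The normalized return is $\lambda^\pi/(1-\gamma)$. A cycle ends with a reset, and $\mathbb E\gamma^{N+1}=1-(1-\gamma)\tau^\pi$. Hence

$$Q^\pi=\rho^\pi+\big(1-(1-\gamma)\tau^\pi\big)\frac{\lambda^\pi}{1-\gamma}=q^\pi+\frac{\lambda^\pi}{1-\gamma}.$$

Averaging at the root gives $q^\pi(o_0)=0$. Conditioning on the first step gives (1). This proves i). Part ii) follows from $0\in I$, $N\le M-\mathrm{depth}(o)$ and $q^\pi(o_0)=0$.

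For iii), a policy that takes IGAs whenever it can has $\tau(o_0)=H$. So $\lambda^*\ge(u-1)/H\ge-1/H$. It follows that

$$q^*(o)=\rho^*(o)-\lambda^*\tau^*(o)\le u+(1-u)=1.$$

By optimality, $q^*(o)\ge r(o,a)-\lambda^*\ge-1$ for any base action $a$. ∎

### A.2 Lemma 3.2: improvement steps

The function $y=\rho^{\pi'}-\lambda^\pi\tau^{\pi'}$ is the fixed point of the monotone $\gamma$-contraction

$$f\mapsto r-\lambda^\pi+\gamma P\Big(\sum_a\pi'(a|\cdot)f(\cdot,a)\Big).$$

By (1) and the hypothesis, this map sends $q^\pi$ to a function at least $q^\pi$. Iterating gives $y\ge q^\pi$. Averaging under $\pi'$ at the root gives $(\lambda^{\pi'}-\lambda^\pi)\tau^{\pi'}(o_0)\ge q^\pi(o_0)=0$. ∎

### A.3 Proposition 3.3: constant step sizes

We follow Agarwal et al. (2021) with a different potential. Let $\eta=\alpha\Delta$ and fix $o$. The logarithm of the normalizer in the update equals $\eta\langle\pi_{k+1},q_k\rangle-\mathrm{KL}(\pi_{k+1}\|\pi_k)$. Hence

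$$q_k(o,a^*)\le\langle\pi_{k+1},q_k\rangle+\frac1\eta\log\frac{\pi_{k+1}(a^*|o)}{\pi_k(a^*|o)}.$$

By Lemma 3.2,

$$\langle\pi_{k+1},q_k\rangle\le\rho_{k+1}(o)-\lambda_k\tau_{k+1}(o)\le q_{k+1}(o)+H(\lambda_{k+1}-\lambda_k).$$

The potential $F_k=q_k(o)+H\lambda_k=\rho_k(o)+(H-\tau_k(o))\lambda_k$ lies in $H\cdot I$, an interval of length $H$. Telescoping gives

$$\sum_{k=1}^K\big(q_k(o,a^*)-q_k(o)\big)\le\frac{\log|\mathcal A'|}\eta+H.$$

By the performance difference lemma (Kakade & Langford, 2002), $\mathrm{gap}_k$ is the mean of the $k$-th summand under the normalized discounted occupancy of $\pi^*$. Since the gaps are nonincreasing, the claim follows. ∎

### A.4 Proposition 3.4: a task that traps ERPI

Put five examples labelled $+$ at $x=1/3$. Put two labelled $+$ and three labelled $-$ at $x=2/3$. Use rewards $\pm1$, $p=1$ and $\zeta=0.3$.

In this proof we subtract $\zeta$ but do not divide by $\Delta=2$. Let $o_L$ and $o_R$ be the children of the root. The mean rewards of the predictions $(+,-)$ are:

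- $(0.1,-0.7)$ at the root;
- $(0.7,-1.3)$ at and below $o_L$;
- $(-0.5,-0.1)$ at and below $o_R$.

Under $\pi_1$, every step has mean reward $-0.2$ at every observation. So $q_1(o)=0$ for all $o$, and $\pi_2(a|o)\propto\exp(\alpha_1r(o,a))$.

Let $\delta=1/(100H)\le0.001$, so that $2e^{-\alpha_1/10}\le\delta$. With probability at least $1-\delta$, the policy $\pi_2$ predicts $+$ at the root. With probability at least $1-\delta$, it takes the IGA at each observation at or below $o_R$. Therefore

$$\lambda_2\ge\frac{0.1-1.4\delta}{1+\delta H}\ge0.09,\qquad\tau_2(o_R)\ge\frac1{1-\gamma+\delta}=\frac H{1.01}.$$

For $j\ge2$ we have $\lambda_j>0$. Hence $q_j(o_L)\le0.7$ and $q_j(o_R)\le-\lambda_j\tau_j(o_R)\le0$. Consider the difference

$$q_j(o_0,\mathrm{IGA})-q_j(o_0,+)=\tfrac\gamma2\big(q_j(o_L)+q_j(o_R)\big)-0.1.$$

It equals $-0.1$ for $j=1$. It is at most $0.25-0.04H$ for $j=2$, and at most $0.25$ for $j\ge3$.

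Let $K\ge3$ satisfy the hypothesis. In $\pi_K$, the root logit of the IGA is below that of $+$ by at least $0.1\alpha_1$. So the IGA has probability at most $\delta$, and $\lambda_K\le\rho_K(o_0)\le0.101$.

The best tree of depth one gives $\lambda^*\ge0.3\gamma/(1+\gamma)\ge0.142$. Dividing the difference by $\Delta=2$ gives the claim for $K\ge3$. The value $K=3$ always satisfies the hypothesis, so $K\le2$ follows by monotonicity. ∎

### A.5 Lemma 4.1: averaging rescaled values

Fix $o$ and let $S=\sum_{j=i}^k\beta_j\phi_j(o,\cdot)$. The shift $c(o)$ does not depend on the action, so $\pi_{k+1}\propto\pi_i\exp(S)$. This distribution maximizes $\mu\mapsto\langle\mu,S\rangle-\mathrm{KL}(\mu\|\pi_i)$.

Comparing with the point mass at $a$ gives $\langle\pi_{k+1},S\rangle\ge S(a)-\Lambda_i$. By monotonicity, $S\le B_k\phi_{k+1}(o,\cdot)$. ∎

### A.6 Theorem 4.2: convergence with doubling step sizes

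Put $\kappa_0=\max\{\lambda^*,1/H\}\le1$ and $n=\lceil\log_2(18H)\rceil$. Let $s$ be the first index with $\lambda_s\ge-2/H$; we will show that it is finite. The step sizes satisfy

$$\eta_1\ge\log|\mathcal A'|,\qquad\sum_{j\le k}\eta_j\le\eta_{k+1}-\eta_1.\tag{2}$$

**First phase: iterations $j<s$.** Set

$$\ell_j=-\lambda_j\in(2/H,1],\qquad\phi_j=\frac{q_j+2}{\ell_j}=\tau_j+\frac{\rho_j+2}{\ell_j}.$$

The scales $\ell_j$ are nonincreasing. For $j+1<s$, Lemma 3.2 gives

$$\phi_j\le\tau_{j+1}+\frac{\rho_{j+1}+2}{\ell_j}\le\phi_{j+1}.$$

So Lemma 4.1 applies with $i=1$.

Let $f(o)=q^*(o)+2\in[1,3]$, and define

$$v_j=\inf_o\frac{\phi_j(o)}{f(o)},\qquad\sigma_j=\ell_jv_j.$$

Since $q_j\ge\rho_j\ge-1$, we have $\sigma_j\ge1/3$. Evaluating at the root gives $\sigma_j\le1$. Hence $1/3\le v_j\le1/\ell_j<H/2$.

Let $g(o)=2(1-\gamma)$ if $a^*$ is an IGA, and $g(o)=r(o,a^*)+2$ otherwise. Then $g\ge0$. By (1), with $P$ evaluated at $(o,a^*)$,

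$$\phi_j(o,a^*)=1+\frac{g(o)}{\ell_j}+\gamma P\phi_j,\qquad f(o)=-\lambda^*+g(o)+\gamma Pf.$$

Using $1/\ell_j\ge v_j$ and $\phi_j\ge v_jf$, we obtain

$$\phi_j(o,a^*)\ge v_jf(o)+1+v_j\lambda^*.$$

We claim that $1+v_j\lambda^*\ge(1+\kappa_0v_j)/3$. This is clear if $\kappa_0=\lambda^*$. Otherwise $\kappa_0=1/H$, so $\kappa_0v_j\le1/2$ and $\lambda^*\ge-\kappa_0$. The left side is then at least $1/2$, and the right side at most $1/2$. As $f\le3$, it follows that

$$\frac{\phi_j(o,a^*)}{f(o)}\ge v_j+\frac{1+\kappa_0v_j}9.\tag{3}$$

Let $\bar v_k=\sum_{j\le k}\beta_jv_j/B_k$, and take $n\le k\le s-2$. Then $B_k\ge\eta_k\ell_k\ge2^k\eta_1/H$, so $\Lambda_1/B_k\le1/18$. Lemma 4.1, inequality (3) and $f\ge1$ give

$$v_{k+1}\ge\bar v_k+\delta_k,\qquad\delta_k=\frac{1+\kappa_0\bar v_k}{18}.$$

In particular $\bar v_{k+1}\ge\bar v_k$.

The weights $\beta_j$ need not grow in this phase. However, the products $\beta_jv_j=\eta_j\sigma_j$ are comparable to $\eta_j$, and (2) gives

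$$\frac{\beta_{k+1}v_{k+1}}{B_{k+1}\bar v_{k+1}}=\frac{\eta_{k+1}\sigma_{k+1}}{\sum_{j\le k+1}\eta_j\sigma_j}\ge\frac{1/3}{1/3+1}=\frac14.$$

Also $\delta_k\le2\bar v_k/9$, because $\bar v_k\ge1/3$ and $\kappa_0\le1$. Therefore

$$\bar v_{k+1}-\bar v_k=\frac{\beta_{k+1}v_{k+1}}{B_{k+1}}\Big(1-\frac{\bar v_k}{v_{k+1}}\Big)\ge\frac{\bar v_k}4\cdot\frac{\delta_k}{\bar v_k+\delta_k}\ge\frac{1+\kappa_0\bar v_k}{88}.$$

So, for $n\le k<s$,

$$\bar v_k\ge\frac{k-n}{88},\qquad1+\kappa_0\bar v_k\ge\Big(1+\frac{\kappa_0}{88}\Big)^{k-n}.$$

On the other hand, $\bar v_k\le1/\ell_k<H/2$. Since $\log(1+\kappa_0/88)\ge\kappa_0/89$, we conclude that

$$-\lambda_k\le\frac{88}{k-n}\quad(n<k<s),\qquad s\le n+1+\frac{89}{\kappa_0}\log\Big(1+\frac{\kappa_0H}2\Big).\tag{4}$$

**Second phase: iterations $j\ge s$.** We now redefine the scale. Set

$$\ell_j=\lambda_j+\frac3H,\qquad\ell^*=\lambda^*+\frac3H,\qquad c(o)=2+\frac{3h(o)}H.$$

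The scales $\ell_j$ are nondecreasing and lie in $[1/H,\ell^*]$. By Lemma 3.1, $\kappa_0\le\ell^*\le4\kappa_0$. Define

$$z_j=\frac{c-q_j}{\ell_j}=\tau_j+\frac{b_j}{\ell_j},\qquad b_j=2-\rho_j+\frac{3(h-\tau_j)}H\in[1,6],$$

and define $z^*$ from $\pi^*$ in the same way. Lemma 3.2 gives

$$z_j\ge\tau_{j+1}+\frac{b_{j+1}}{\ell_j}\ge z_{j+1}.$$

So Lemma 4.1 applies to $\phi_j=-z_j$ with $i=s$.

The policy $\pi^*$ minimizes $z^*(o,\cdot)$, and every base action has $\tau=1$. Hence

$$\max\{1,1/\ell^*\}\le z^*(o)\le1+\frac6{\ell^*}\le\frac7{\kappa_0}.\tag{5}$$

Let $x_j=\sup_oz_j(o)/z^*(o)-1$. At the root the ratio equals $\ell^*/\ell_j$, so $1\le\ell^*/\ell_j\le1+x_j$. Also $z_j\le7H$. These facts and (5) give

$$\mathrm{gap}_j=\ell^*-\ell_j\le4\kappa_0x_j,\qquad0\le x_j\le28H\kappa_0.\tag{6}$$

Now let $g(o)=2(1-\gamma)$ if $a^*$ is an IGA, and $g(o)=2-r(o,a^*)+3(h(o)-1)/H$ otherwise. Again $g\ge0$. For a child $o'$ of $o$ we have $h(o)=1+\gamma h(o')$. So (1) becomes

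$$z_j(o,a^*)=1+\frac{g(o)}{\ell_j}+\gamma Pz_j,\qquad z^*(o)=1+\frac{g(o)}{\ell^*}+\gamma Pz^*.$$

Since $1/\ell_j\le(1+x_j)/\ell^*$ and $z_j\le(1+x_j)z^*$, we get

$$z_j(o,a^*)\le1+(1+x_j)(z^*(o)-1).$$

By (5),

$$\frac{z_j(o,a^*)}{z^*(o)}-1\le\Big(1-\frac{\kappa_0}7\Big)x_j.\tag{7}$$

For $k\ge s$, put

$$X_k=\frac{2\Lambda_s+\sum_{j=s}^k\beta_jx_j}{B_k}.$$

Lemma 4.1, inequality (7) and $z^*\ge1$ give $x_{k+1}\le(1-\kappa_0/7)X_k$.

In this phase $\beta_{j+1}\ge2\beta_j$, so $w=\beta_{k+1}/B_{k+1}\ge1/2$. Thus

$$X_{k+1}=(1-w)X_k+wx_{k+1}\le\Big(1-\frac{\kappa_0}{14}\Big)X_k.$$

It remains to bound $X_k$ at one index. At any observation, the values $q_j(o,\cdot)$ differ by at most $1+|\lambda_j|(H-1)\le H$. So (2) gives

$$\Lambda_s\le\eta_1+H(\eta_s-\eta_1)\le H\eta_s.$$

Also $B_{s+2n}\ge2^{2n}\eta_s/H$. Hence $2\Lambda_s/B_{s+2n}\le1\le H\kappa_0$, and (6) gives $X_{s+2n}\le29H\kappa_0$. For $K>s+2n$ we obtain

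$$\mathrm{gap}_K\le116\,H\kappa_0^2\exp\Big(-\frac{\kappa_0(K-s-2n)}{14}\Big).\tag{8}$$

**Combining the phases.** Let $L=\log(eH\kappa^2/\varepsilon)$. Then $L\ge\log(eH\kappa)\ge1$. For any $x\in[1/H,1]$,

$$n\le\log_236+\log_2(1/x)+\log_2(Hx)\le\frac7x\log(eHx).\tag{9}$$

*Case $\kappa_0\ge\varepsilon/3$.* Here $\kappa/3\le\kappa_0\le\kappa$. By (4) and (9) with $x=\kappa_0$, we have $s+2n\le111L/\kappa_0$. If $K\ge181L/\kappa_0$, then (8) gives

$$\mathrm{gap}_K\le116H\kappa^2e^{-5L}\le116e^{-5}\varepsilon<\varepsilon.$$

So $K\ge543L/\kappa$ suffices.

*Case $\kappa_0<\varepsilon/3$.* Here $\kappa=\varepsilon$. Let $K\ge n+132/\varepsilon$. If $K\ge s$, then $\mathrm{gap}_K\le\kappa_0+2/H<\varepsilon$. If $K<s$, then (4) gives $\mathrm{gap}_K\le\kappa_0+2\varepsilon/3<\varepsilon$. By (9) with $x=\varepsilon$, the condition $K\ge139L/\kappa$ suffices. ∎

### A.7 Lemma 4.3: lowering the depth limit

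Let $\pi$ agree with $\pi^*$ at depths less than $m$, and take any base action at depth $m$. Let $\mu$ be the probability that a cycle from the root reaches depth $m$.

The two policies first differ at an observation $o$ of depth $m$. There, $\pi$ replaces $q^*(o)\le1$ by $r(o,a)-\lambda^*\ge-1$. Hence

$$(\lambda^*-\lambda^\pi)\,\tau^\pi(o_0)=q^*(o_0)-\big(\rho^\pi(o_0)-\lambda^*\tau^\pi(o_0)\big)\le2\gamma^m\mu.$$

Since $\tau^\pi(o_0)\ge\mu H_m\ge\mu(m+1)\gamma^m$, the claim follows. ∎

### A.8 Theorem 4.4: removing the horizon

By Lemma 4.3, the new depth limit costs at most $\varepsilon/2$. Apply Theorem 4.2 to the new IBMDP with accuracy $\varepsilon/2$, and call its parameters $H'$ and $\kappa'$.

We have $H'\le\min\{H,6/\varepsilon\}$. We also have $\kappa'\ge\kappa/2$, because the optimal value fell by at most $\varepsilon/2$. So it suffices that

$$K\ge\frac{600}{\kappa'}\log\frac{12e\,\kappa'^2}{\varepsilon^2}.$$

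The right side decreases in $\kappa'$ for $\kappa'\ge\varepsilon/2$. It is therefore at most

$$\frac{1200}\kappa\log\frac{3e\kappa^2}{\varepsilon^2}\le\frac{2600}\kappa\log\frac{e\kappa}\varepsilon\le\frac{2600}\varepsilon.$$

For the last statement, take $\varepsilon=2600/K$ when $K\ge2600$. For smaller $K$, it follows from $\mathrm{gap}_K\le1$. ∎

### A.9 Theorem 5.1: lower bound for policy improvement

**Parameters.** Let $L=\log(e\bar\kappa/\varepsilon)\ge1$, so that $G=L/\bar\kappa\ge100$. Put $t=\lfloor G/8\rfloor$. Let $C=2^b$ be the least power of two with $2/C<\varepsilon$, and put $m=t-b$.

Since $C\le4/\varepsilon$ and $1/\bar\kappa\ge100$,

$$b+1\le3+\log_2(1/\bar\kappa)+1.45(L-1)\le G/10.$$

Hence $m\ge G/40$. Moreover $\gamma^t\ge e^{-2\bar\kappa t}\ge e^{-L/4}$, and $H_t\le t+1\le G/4$. Therefore

$$\frac{\gamma^t}{H_t}\ge\frac{4\bar\kappa e^{-L/4}}L\ge2\bar\kappa e^{1-L}=2\varepsilon,\tag{10}$$

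where we used $2e^{3L/4-1}\ge L$ for $L\ge1$.

**The task.** There are $C$ equally likely examples. Example $i\in\{1,\dots,C\}$ has feature $(i-\frac12)2^{-t}$ and label $i$. After normalization, a correct prediction earns $1$ and every other action earns $0$.

Taking $t$ IGAs identifies the example, and $t\le M$. So (10) gives $\lambda^*\ge2\varepsilon$.

For $i\le m$, the observation $o_i=[0,2^{-i}]$ contains all the examples. Every base action has mean reward $1/C$ there. For $i<m$, the only IGA leads from $o_i$ to $o_{i+1}$.

The uniform policy earns at least $1/(C+1)$ per step on average, whatever the depth limit. By Lemma 3.2, $\lambda_k\ge1/(C+1)$ for all $k$. In particular $q_k\le\rho_k\le1$.

**Information moves one level per iteration.** Let $\omega_k(i)$ be the probability that $\pi_k$ takes the IGA at $o_i$, set to $0$ if the IGA is unavailable. We show by induction on $k$ that

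$$\omega_k(i)\le\frac1{C+1}\qquad\text{for }0\le i\le m+1-k.$$

This holds for the uniform policy. Assume it for $k$, and take $i\le m-k$ such that the IGA is available at $o_i$. By (1),

$$q_k(o_{i+1})\le-\lambda_k+\frac1C+\omega_k(i+1)\le\frac1C.$$

Consequently

$$q_k(o_i,\mathrm{IGA})\le-\lambda_k+\frac\gamma C<-\lambda_k+\frac1C.$$

The right side is the value $q_k(o_i,a)$ of every base action $a$. An improvement step therefore cannot raise the probability of the IGA at $o_i$. So $\omega_{k+1}(i)\le\omega_k(i)$, which completes the induction.

For $K\le m+1$, it follows that

$$\lambda_K\le\rho_K(o_0)\le\frac1C+\frac1{C+1}<\varepsilon.$$

Since $\lambda^*\ge2\varepsilon$ and $m\ge G/40$, we have $\mathrm{gap}_K>\varepsilon$ for all $K\le G/40$. ∎
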